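# Admittance Control of Rigid Robots with the Operator in the Loop: $\mathcal L_2$ Stability and a Sharp Force-Gain Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kim et al. proved that their admittance controller for an uncertain robot in an unmeasured passive environment has a finite $\mathcal L_2$ gain from operator force to velocity. That theorem treats the force as an external input, and a passive operator can still destabilize the loop. This paper gives a nonlinear controller, using the same sensors, whose $\mathcal L_2$ bound holds with every passive operator and every passive environment in the loop. The robot is assumed rigid and fully actuated, and is controlled in continuous time without delay or saturation. Let $\kappa$ be the gain with which the measured force enters the torque directly. Suppose that the forces are bounded and that the real inertia is uniformly below $1+\kappa$ times the nominal inertia. Then the velocity error from the nominal model is bounded for all time, although the controller starts with no stored energy. When the controller is tuned to the force bounds and its servo gain grows, its worst-case error tends to the smallest value possible for any well-posed causal controller with the same $\kappa$ and the same passivity guarantee. In this class, the nominal model can be reproduced arbitrarily well without load if and only if the inertia ratio is at most $1+\kappa$.

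## I. Introduction

Powered exoskeletons let a person handle heavy loads with little effort [1], [2]. In the industrial scenario of Kim et al. [1], the operator steers a geared arm through a handle fitted with a force sensor. The payload is unknown, and contact forces at the end-effector are not measured. The arm should nevertheless respond like a chosen nominal mass and damper.

The main stability theorem of [1] bounds the $\mathcal L_2$ norm of the velocities by that of the handle force, for any passive environment. Two questions remain. The first arises because the operator's arm reacts to the motion of the handle. This closes a further feedback loop, which a finite gain does not protect. The second is how much accuracy must be given up to make this loop stable.

This paper addresses both questions for rigid robots with ideal continuous-time sensing and actuation. A new controller extends the $\mathcal L_2$ theorem to every passive operator, with an explicit gain that does not depend on the robot. For bounded forces it retains the model shaping (MS) property of [1]: the nominal behavior is recovered as the gains grow. The price is a direct force term in the torque. We show that, if the handle is to be passive, inertia reduction is impossible without this term. We also find the exact optimal error whenever its gain is large enough for the inertia ratio.

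Section II gives the problem and the earlier work, and Section III examines the controller of [1]. The new controller and the results appear in Section IV, and their proofs in Section V. Section VI concludes.

## II. Problem Statement and Related Work

### A. Problem Statement

Let $q\in\mathbb R^n$ and $v=\dot q$. The robot and the nominal model are

$$M(q)\dot v+C(q,v)v=\tau_a+\tau_h+\tau_d,\qquad v(0)=0,\tag{1}$$

$$M_n(q)\dot w+\big(C_n(q,v)+D_n\big)w=\tau_h,\qquad w(0)=0.\tag{2}$$

Here $\tau_a$ is the control torque and $\tau_h$ is the measured operator force. The unmeasured load $\tau_d$ collects friction, gravity and contact. If $v=w$, then (2) is the desired dynamics of [1], so $v-w$ is the shaping error.

The following assumptions hold throughout. The matrices $M$ and $M_n$ are symmetric and $C^1$, with eigenvalues in a fixed compact subset of $(0,\infty)$. The matrices $C$ and $C_n$ are locally Lipschitz, are bounded by a constant times $\|v\|$, and satisfy $\dot M=C+C^T$ and $\dot M_n=C_n+C_n^T$. The matrix $D_n$ is constant, symmetric and positive definite.

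A *trajectory* is a triple $(q,\tau_h,\tau_d)$, with measurable and locally bounded forces, that satisfies (1) with $\tau_a$ supplied by the controller. Differential relations are understood almost everywhere.

We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max(a,0)$. Velocities and forces are measured by

$$|u|^2=u^TM_n(q)u,\qquad |f|_*^2=f^TM_n(q)^{-1}f.$$

Let $\lambda>0$ be the largest number with $D_n\succeq\lambda M_n(q)$ for all $q$. The *inertia ratio* $\rho$ is the smallest number with $M(q)\preceq\rho M_n(q)$ for all $q$. The kinetic energy, the operator's work and the work done on the load are

$$E=\tfrac12v^TMv,\qquad W_h(t)=\int_0^t\tau_h^Tv,\qquad W_d(t)=-\int_0^t\tau_d^Tv.$$

We seek a controller that uses only $q,v,\tau_h$ and the nominal model, and that

- is $\mathcal L_2$ stable with a passive operator and a passive environment attached together;
- keeps $|v-w|$ as small as possible under bounded loads;
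- releases an unexpected wall in a time that does not grow with the duration of contact.

### B. Related Work

Passivity at the interaction port is the classical criterion for coupled stability [3]. The limits it places on inertia reduction are well known for linear systems [4], [5]. The effect of force feed-forward on these limits is studied in [6], [7], and the conflict between passivity and strength amplification in [8]. These analyses use transfer functions.

Power scaling, velocity coordination with a virtual mass, and fictitious energy storage appear in [9], [10]. Passivity observers [11] and energy tanks [12]–[15] make a desired action passive by modifying it when an energy account runs low. The closest admittance designs are [12], [13]. The survey [14] identifies the joint treatment of passivity, safety and performance as an open challenge. The recent work [15] certifies passivity at a virtual port.

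Our controller takes the nominal model from [1], power scaling from [9], [10], and the tank from [12]–[14]. To our knowledge, the new elements are the rule that modifies the command, the all-time error bound from an empty tank, and the matching converse for nonlinear controllers. The comparison class is defined next.

**Definition 1 (Handle passivity).** A controller is *handle-passive* for a given robot if every trajectory with $W_d\ge0$ on $[0,t]$ has $W_h(t)\ge0$.

This definition ranges over all passive environments, as does [1, Theorem 1]. Indeed, any trajectory with $W_d\ge0$ comes from a causal passive environment: apply the recorded $\tau_d$ until the motion first departs from the recorded one, and apply no force afterwards.

**Definition 2 (Force gain).** A controller is a causal map $(q,\tau_h)\mapsto\tau_a$, defined for all motions from rest with locally Lipschitz velocity and all measurable, locally bounded $\tau_h$. It has *force gain at most* $\kappa$ if for every $B>0$ there is $c_B<\infty$ such that

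$$\|\tau_a\|\le\kappa\|\tau_h\|+c_B\quad\text{a.e. on }[0,t]\tag{3}$$

whenever $t$, $\|q(0)\|$, $\sup_{[0,t]}\|v\|$ and $\int_0^t\|\tau_h\|$ are at most $B$.

The controller may be nonlinear, time-varying or model-based, and its servo gains may be arbitrarily large. Condition (3) excludes acceleration feedback and impulsive braking. From now on, put

$$\alpha=1+\kappa .$$

By *Coulomb friction of level* $d_0$ we mean a load with $|\tau_d|_*\le d_0$ and $\tau_d^Tv=-d_0|v|$.

A controller is *$\kappa$-admissible* if it is handle-passive, has force gain at most $\kappa$, and is well posed in the following weak sense. For every $q(0)$ and every constant $\tau_h$, a trajectory exists on $[0,\infty)$ when $\tau_d=0$, and also under Coulomb friction whose level exceeds the initial value of $\alpha|\tau_h|_*$.

## III. Existing Passivity-based Admittance Controller

For one degree of freedom, the controller of [1] is

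$$\tau_a=K\big(\dot q_n-\dot q+K_P(q_n-q)\big),\qquad M_n\ddot q_n+D_n\dot q_n=\tau_h-K^{-1}\tau_a.\tag{4}$$

Theorem 1 of [1] states that, for a passive environment and no initial stored energy,

$$\int\big(\|\dot q\|^2+\|\dot q_n\|^2\big)\le\gamma\int\|\tau_h\|^2\tag{5}$$

for some $\gamma$. The measured force reaches $\tau_a$ only through integrators, so (4) has force gain zero.

*Motivating example:* Take the Cartesian parameters used in [1], namely $M_n=5$, $D_n=20$, $K_P=20$ and $K=1000$. Let the robot be a frictionless mass of 25 kg in free space. Let the operator act as a spring, $\tau_h=-2000q$. The characteristic polynomial is

$$(25s^2+2000)(5s^2+21s+20)+1000(s+20)(5s^2+20s+2000),$$

which equals $25(5s^4+221s^3+5220s^2+97680s+1601600)$. Since

$$221\cdot5220\cdot97680<5\cdot97680^2+221^2\cdot1601600,$$

its third Hurwitz determinant is negative. It therefore has a root in the open right half-plane. This is consistent with (5), because $\tau_h$ grows along with the motion. ∎

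## IV. Handle-passive Admittance Controller

### A. Preliminaries

For $R\ge0$, define the radial dead zone

$$\operatorname{dz}_R(w)=\big(1-R/|w|\big)_+w,\qquad \operatorname{dz}_R(0)=0.$$

If $R$ is constant and $x=\operatorname{dz}_R(w)$, then (2) gives

$$\tau_h^Tx\ge\frac{d}{dt}\tfrac12|x|^2+\lambda|x|^2+\lambda R|x|.$$

Following $x$ instead of $w$ thus causes a velocity error of at most $R$. In return, the operator supplies the work that Coulomb friction of level $\lambda R$ would absorb. The controller uses this work, amplified by $\alpha$, to move the load.

### B. Control law

Choose $\kappa\ge0$, $\epsilon>0$, $0<\sigma<\lambda$ and $r\ge0$. The controller consists of (2) and

$$\tau_a=\kappa\tau_h+\alpha M_n(q)\Big(\frac{x-v}{\epsilon}-\sigma v\Big),\qquad x=\operatorname{dz}_R(w),\tag{6}$$

$$\dot T=\frac1\epsilon v^TM_n(q)(v-x),\qquad T(0)=0,\tag{7}$$

$$R(t)=r+\max_{0\le s\le t}e^{-\sigma(t-s)}\big(\varphi(s)-r\big)_+,\qquad \varphi=|w|-|v|-\frac{T}{\epsilon^3}.\tag{8}$$

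The scalar $T$ is an energy tank. Equation (8) is a leaking peak detector. It widens the dead zone when the robot lags and the tank is nearly empty, and otherwise lets $R$ relax to $r$.

*Revisiting the motivating example:* Theorem 1 below shows that the same spring now produces a bounded, square-integrable velocity, for any mass and any finite initial spring energy.

The controller also avoids the wall sticking discussed in [1]. While the mass is blocked, the applied force is $\tau_a+\tau_h=\alpha(\tau_h+M_nx/\epsilon)$. A push of at most $h_1$ leaves $w\le h_1/D_n$, however long it lasts. If the operator then pulls with force $h_2$, both $w$ and $x$ become nonpositive within time $(M_n/D_n)\ln(1+h_1/h_2)$. The applied force then points away from the wall. ∎

### C. Main results

The first theorem needs no condition on the inertia ratio or on the size of the forces.

**Theorem 1 ($\mathcal L_2$ stability with the operator in the loop).** *The controller (6)–(8) is $\kappa$-admissible. Every trajectory satisfies $T\ge0$ and*

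$$W_h=\frac{E+W_d}{\alpha}+T+\sigma\int_0^t|v|^2.\tag{9}$$

*Let $\tau_h=\tau_v+\tau_p$, where $\tau_v$ is the operator's voluntary force. Assume that the arm's reaction $\tau_p$ and the load are passive, with $\int_0^t\tau_p^Tv\le E_p$ and $\int_0^t\tau_d^Tv\le E_d$ for all $t$. Then*

$$\int_0^t|v|^2+\frac2\sigma\Big(\frac E\alpha+T\Big)\le\frac1{\sigma^2}\int_0^t|\tau_v|_*^2+\frac2\sigma\Big(E_p+\frac{E_d}\alpha\Big).\tag{10}$$

*Moreover, $\int_0^t|w|^2\le\lambda^{-2}\int_0^t|\tau_h|_*^2$.*

*Proof.* See Section V-A.

**Remark 1.** The case $\tau_p=0$, $E_p=E_d=0$ yields (5), with $w$ as the nominal velocity. Gravity with a potential bounded below is covered by $E_d$. The gain $1/\sigma$ can be made arbitrarily close to $1/\lambda$, which is the gain of the nominal model itself when that model is linear.

The next theorem describes the motion. Its load need not be passive, and neither force need be continuous.

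**Theorem 2 (MS property).** *Let $\rho<\alpha$. Fix $h,d_0,d_1\ge0$ with $\nu:=\lambda-\sigma-d_1/\alpha>0$. There are $c,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, every trajectory with*

$$|\tau_h|_*\le h,\qquad |\tau_d|_*\le d_0+d_1|v|$$

*satisfies, for all $t$,*

$$|v(t)-w(t)|\le R(t)+c\epsilon,\tag{11}$$

$$R(t)\le r+\frac{(d_0/\alpha-\lambda r)_+}{\nu}+c\epsilon.\tag{12}$$

*The same $c$ and $\epsilon_0$ remain valid when $\kappa$ is increased.*

*Proof.* See Section V-B.

The choice $r=0$ requires no knowledge of $d_0$ and gives an error of at most $d_0/(\alpha\nu)+2c\epsilon$. Hence the error tends to zero, uniformly in time, as $\kappa\to\infty$ and $\epsilon\to0$. If $d_0=0$, the unknown inertia and viscous friction allowed by the theorem are masked up to $O(\epsilon)$ at a fixed $\kappa$.

We now ask whether another controller can do better. Let $\mathcal E(h,d_0)$ be the supremum of $|v(t)-w(t)|$ over all times and all trajectories with $|\tau_h|_*\le h$ and $|\tau_d|_*\le d_0$. Let $\mathcal E^*_\kappa(h,d_0)$ be its infimum over all $\kappa$-admissible controllers, including those designed with full knowledge of the robot.

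**Theorem 3 (Performance limit).** *Let $\kappa\ge0$, $h>0$ and $d_0\ge0$.*

*(a) Under any $\kappa$-admissible controller, every trajectory with $W_d\ge0$ on $[0,t]$ satisfies*

$$E(t)+W_d(t)\le(1+\kappa)W_h(t).\tag{13}$$

*(b) If $\rho\le1+\kappa$, then*

$$\mathcal E_\kappa^*(h,d_0)=\frac1\lambda\min\Big\{h,\frac{d_0}{1+\kappa}\Big\}.\tag{14}$$

*If $\rho<1+\kappa$, the controller (6)–(8), with $r$ equal to this value and any fixed $\sigma\in(0,\lambda)$, attains it up to $O(\epsilon)$.*

*(c) If $\rho>1+\kappa$, then $\mathcal E_\kappa^*(h,0)>0$.*

*Proof.* See Section V-C.

Arbitrarily accurate shaping without load is therefore possible exactly when $M\preceq(1+\kappa)M_n$. For $\kappa=0$, inequality (13) says that the motors can never supply positive net work against a passive load. A handle-passive power amplifier thus cannot be obtained by modifying (4) while keeping its force gain zero.

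**Remark 2.** A precharged tank does not remove the load term. If Definition 1 is weakened to $W_h\ge-E_0$, the proof of (a) gives $E+W_d\le\alpha(W_h+E_0)$. For constant $M_n$ and $C_n=0$, the friction test in the proof of (b) then gives $\int_0^\infty|v|<\infty$. The same lower bound on the error follows.

Finally, linear time-invariant control cannot mask an unknown inertia at a fixed force gain, even for a single mass.

**Proposition 1.** *Let $n=1$ and $h>0$, let $M_n$ be constant, and consider two robots with constant masses $M_1\ne M_2$. Consider controllers $\tau_a=F(s)\tau_h-Z(s)v$, with proper rational $F$ and $Z$, that are $\kappa$-admissible for both robots. For fixed $\kappa$, no sequence of them has $\mathcal E(h,0)\to0$ for both.*

*Proof.* See Section V-D.

## V. Theoretical Derivation

### A. $\mathcal L_2$ stability (Proof of Theorem 1)

By (8), $R\ge\varphi$. If $T\le0$, then $R\ge|w|-|v|$, so $|x|\le|v|$ and $\dot T\ge0$ by (7). Hence $T$ never becomes negative. From (1), (6) and (7),

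$$\dot E+\dot W_d=v^T(\tau_a+\tau_h)=\alpha\big(\dot W_h-\dot T-\sigma|v|^2\big).$$

This proves (9) and handle passivity. The passivity assumptions now give

$$\frac E\alpha+T+\sigma\int_0^t|v|^2\le\int_0^t\tau_v^Tv+E_p+\frac{E_d}\alpha .$$

Using $\tau_v^Tv\le\frac\sigma2|v|^2+\frac1{2\sigma}|\tau_v|_*^2$ yields (10). The bound on $w$ follows in the same way from

$$\frac{d}{dt}\tfrac12|w|^2=\tau_h^Tw-w^TD_nw\le|\tau_h|_*|w|-\lambda|w|^2.\tag{15}$$

Inequality (15) also gives $|x|\le|w|\le\int_0^t|\tau_h|_*$, so (6) satisfies (3).

The right-hand sides of the equations are locally Lipschitz in the supremum norm of the past states. Picard iteration therefore gives unique solutions, both for the controller with prescribed $(q,\tau_h)$ and for the closed loop with prescribed forces. The bound on $x$ and the formula for $\dot E$ exclude finite escape. In the Coulomb test, a trajectory is given by $v=0$, $T=0$, $x=0$ and $\tau_d=-\alpha\tau_h$. ∎

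### B. MS Property (Proof of Theorem 2)

Put $\mu=\rho/\alpha<1$, $\delta=d_0/\alpha$ and $\beta=d_1/\alpha<\lambda$. The constants in $O(\cdot)$ are independent of $\epsilon$, of time and of the trajectory. They depend on $\kappa$ only through upper bounds for $1/(1-\mu)$ and $1/\nu$. Neither quantity grows with $\kappa$, which gives the last assertion of the theorem.

**1) Normalization.** Along the trajectory, solve $\dot P=-M_n^{-1}C_nP$ with $P(0)=M_n(q(0))^{-1/2}$. Since $\dot M_n=C_n+C_n^T$, we have $P^TM_nP=I$ for all $t$.

In this subsection, replace $v,w,x$ by $P^{-1}v,P^{-1}w,P^{-1}x$ and keep their names. Then $|\cdot|$ is the Euclidean norm. Define

$$A=\frac{P^TMP}{\alpha},\quad \Gamma=\frac{P^T(CP+M\dot P)}{\alpha},\quad D=P^TD_nP,\quad f=P^T\tau_h,\quad d=\frac{P^T\tau_d}{\alpha},$$

and $e=v-x$. We have $\dot A=\Gamma+\Gamma^T$, and the equations become

$$\dot w=f-Dw,\qquad \frac{d}{dt}(Av)=f+d+(\Gamma^T-\sigma I)v-\frac e\epsilon,\qquad \dot T=\frac{e^Tv}\epsilon .\tag{16}$$

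Here $|f|\le h$ and $|d|\le\delta+\beta|v|$, and $D$ is bounded with $D\succeq\lambda I$. Also $(\rho_-/\alpha)I\preceq A\preceq\mu I$, where $\rho_->0$ is a constant with $M\succeq\rho_-M_n$.

By (15), $|x|\le|w|\le h/\lambda$. Therefore

$$\frac{d}{dt}\tfrac12v^TAv\le|v|\Big(h+\delta+\beta|v|+\frac{h/\lambda-|v|}{\epsilon}\Big).$$

For $\epsilon\le\min\{1,1/(2\lambda)\}$, the right side is negative when $|v|>\bar v:=2(h+\delta+h/\lambda)$. Thus $v^TAv\le\mu\bar v^2$, and so $|v|\le\bar v\sqrt{\rho/\rho_-}$. It follows that

$$v,\ d,\ \dot w=O(1),\qquad \Gamma=O(1/\alpha),\qquad A(t)^{-1}A(s)=I+O(|t-s|).\tag{17}$$

The function $e^{\sigma t}(R-r)$ is the running maximum of a locally Lipschitz function. Hence $R$ is locally Lipschitz, and

$$\chi:=\dot R+\sigma(R-r)\ge0,\qquad 0\le R-r\le h/\lambda .\tag{18}$$

**2) Tracking.** The radius $R$ may rise quickly, so $x$ cannot be treated as a slow signal.

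Let $\Pi_R$ be the projection onto the ball of radius $R$. Both $\Pi_R$ and $\operatorname{dz}_R=I-\Pi_R$ are nonexpansive, and $|\Pi_Ru-\Pi_{R'}u|\le|R-R'|$.

Fix $t$ and put $b=\Pi_{R(t)}w(t)$. For $s\le t$, (18) gives $R(s)\le R(t)+O(t-s)$. The projection of $w(t)$ onto the ball of radius $\min\{R(s),R(t)\}$ equals $\theta(s)b$ for some $\theta(s)\in[0,1]$. Hence

$$x(s)=w(t)-\theta(s)b+O(t-s).$$

Let $\xi(s)=A(t)^{-1}A(s)v(s)-w(t)$. By (16) and (17),

$$\epsilon A(t)\frac{d\xi}{ds}=-\xi-\theta(s)b+O(\epsilon+t-s),\qquad \xi(0)=-w(t)=O(t).$$

In an orthonormal eigenbasis of $A(t)$, with eigenvalues $a_i\in(0,1)$, this gives

$$\xi_i(t)=O\big(te^{-t/(\epsilon a_i)}\big)+\int_0^t\frac{e^{-(t-s)/(\epsilon a_i)}}{\epsilon a_i}\big(-\theta(s)b_i+O(\epsilon+t-s)\big)\,ds .$$

The first term is $O(\epsilon)$. The kernel has mass at most 1 and first moment at most $\epsilon$. Thus $|\xi_i(t)|\le|b_i|+O(\epsilon)$. Since $\xi(t)=v(t)-w(t)$ and $|b|\le R(t)$, this proves (11).

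**3) A comparison energy.** Put $p=w-Av$. The operator force cancels in its derivative:

$$\dot p=\frac e\epsilon-Dw-d-(\Gamma^T-\sigma I)v.\tag{19}$$

Define

$$S=\max_{u\in\mathbb R^n}\Big\{p^Tu-\tfrac12u^T(I-A)u-R|u|\Big\}.\tag{20}$$

For $R=0$, this is the kinetic energy of the missing mass $I-A$ carrying momentum $p$. It is used only in the analysis.

The maximizer $y$ is unique by strong concavity. It satisfies $p+Ay=(1+R/|y|)y$ if $y\ne0$, and $|p|\le R$ if $y=0$. In both cases,

$$y=\operatorname{dz}_R(p+Ay),\qquad |p|\le R+|y|,\qquad S=\tfrac12y^T(I-A)y.\tag{21}$$

Let $\zeta=v-y$. Since $x=\operatorname{dz}_R(p+Av)$, nonexpansiveness gives $|e-\zeta|=|x-y|\le\mu|\zeta|$. Hence

$$e^T\zeta\ge(1-\mu)|\zeta|^2,\qquad |e|\le2|\zeta|.\tag{22}$$

**Lemma 1.** *For small $\epsilon$ there is $\nu_\epsilon\in[\nu/2,\nu]$, with $\nu_\epsilon=\nu-O(\epsilon)$, such that*

$$\dot T-\dot S\ge\frac{1-\mu}{2\epsilon}|\zeta|^2+\nu_\epsilon|y|\big(|y|+R-R_0\big)+\chi|y|,\tag{23}$$

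*where $R_0=r+(\delta-\lambda r)_+/\nu_\epsilon$.*

*Proof.* The maximizer is bounded by $|p|/(1-\mu)$, so $S$ is locally Lipschitz in time. The expression in (20), with $u$ frozen at $y(t)$, lies below $S$ and touches it at time $t$. Their derivatives therefore agree for almost every $t$:

$$\dot S=y^T\dot p+y^T\Gamma^Ty-\dot R|y|.$$

Together with (16) and (19), this gives

$$\dot T-\dot S=\frac{e^T\zeta}\epsilon+y^T(Dw+d-\sigma v)+y^T\Gamma^T\zeta+\dot R|y|.$$

Write $w=(p+Ay)+A\zeta$ and $v=y+\zeta$. The optimality condition gives $y^TD(p+Ay)\ge\lambda|y|(|y|+R)$. By (22) and the bound on $d$, there is a constant $k$ such that

$$\dot T-\dot S\ge\frac{1-\mu}\epsilon|\zeta|^2-k|y||\zeta|+|y|\big(\nu|y|+\lambda R+\dot R-\delta\big).$$

Put $\nu_\epsilon=\nu-\epsilon k^2/(2(1-\mu))$. Young's inequality gives

$$k|y||\zeta|\le\frac{1-\mu}{2\epsilon}|\zeta|^2+(\nu-\nu_\epsilon)|y|^2.$$

Finally,

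$$\lambda R+\dot R-\delta=(\lambda-\sigma)(R-r)-(\delta-\lambda r)+\chi\ge\nu_\epsilon(R-R_0)+\chi .$$

Combining the last three displays proves (23). ∎

**Lemma 2.** *For all $t$, $G:=T-S+\tfrac12(R_0-R)_+^2\ge0$.*

*Proof.* We have $G(0)\ge0$, because $T(0)=S(0)=0$. Suppose that $G<0$ at some time. Since $T\ge0$ and $S\le\frac12|y|^2$, we then have $|y|>(R_0-R)_+$. The first two terms on the right of (23) are thus nonnegative. As $\dot R\le\chi$,

$$\dot G\ge\chi\big(|y|-(R_0-R)_+\big)\ge0 .$$

So $\dot G\ge0$ almost everywhere on $\{G<0\}$, and $G$ cannot become negative. ∎

**4) The radius.** Suppose that $R(t)>R_0$. Let $t_1\le t$ attain the maximum in (8). Then

$$R(t_1)=\varphi(t_1)\ge R(t).$$

Since $R(0)=r\le R_0$, there is a last time $t_0<t_1$ with $R(t_0)=R_0$. We claim that $\varphi(t_0)=R_0$. Otherwise $\varphi<R_0$ near $t_0$, and (8) would keep $R\le R_0$ just after $t_0$, contrary to its choice.

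Thus $\varphi\ge0$ at $t_0$ and at $t_1$. By the definition of $\varphi$,

$$T(t_0),\ T(t_1)\le\epsilon^3h/\lambda .$$

Lemma 2 gives $S(t_0)\le T(t_0)$. By (21), $|y(t_0)|=O(\epsilon^{3/2})$ and

$$|p(t_0)|\le R_0+O(\epsilon^{3/2}).\tag{24}$$

On $[t_0,t_1]$ we have $R\ge R_0$. Integrate (23) over this interval, using $S(t_1)\ge0$ and $T(t_0)\ge S(t_0)$:

$$\int_{t_0}^{t_1}\Big(\frac{1-\mu}{2\epsilon}|\zeta|^2+\nu_\epsilon|y|^2\Big)\le T(t_1)=O(\epsilon^3).\tag{25}$$

Now substitute $w=p+Av$ in (19). Since $\nu_\epsilon\le\lambda$, we have $\delta\le\lambda R_0$. With (22), this gives

$$\frac{d}{dt}|p|\le-\lambda\big(|p|-R_0\big)+g,\qquad 0\le g=O\big(|\zeta|/\epsilon+|y|\big).$$

By (25), $\int_{t_0}^{t_1}g^2=O(\epsilon^2)$. Variation of constants, (24) and the Cauchy–Schwarz inequality give

$$|p(t_1)|\le R_0+O(\epsilon^{3/2})+\Big(\frac1{2\lambda}\int_{t_0}^{t_1}g^2\Big)^{1/2}=R_0+O(\epsilon).$$

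Because $T\ge0$ and $|Av|\le|v|$,

$$R(t)\le\varphi(t_1)\le|w(t_1)|-|v(t_1)|\le|p(t_1)|\le R_0+O(\epsilon).$$

Since $R_0=r+(\delta-\lambda r)_+/\nu+O(\epsilon)$, this proves (12). ∎

### C. Performance Limit (Proof of Theorem 3)

We return to the original coordinates.

**(a)** Consider a trajectory with $W_d\ge0$ on $[0,t_1]$, and put $H=E(t_1)+W_d(t_1)$. If $H=0$, then (13) is handle passivity. Otherwise fix $0<Q<H/\alpha$. We will extend the trajectory so that the operator withdraws the energy $Q$.

Choose $a\ne0$ so small that $a^TM(q)a<H-\alpha Q$ for all $q$. Put $v_1=v(t_1)$ and $t_2=t_1+\eta$, with $\eta>0$ small. Prescribe

$$v=\Big(1-\frac{t-t_1}\eta\Big)v_1,\qquad \tau_h=0\qquad\text{on }(t_1,t_2],$$

$$v=a\sin\frac{\pi(t-t_2)}\eta,\qquad \tau_h=-\frac{2Q}{\eta\|a\|^2}\,v\qquad\text{on }(t_2,t_2+\eta].$$

The controller determines $\tau_a$ from these signals, and we define $\tau_d$ by (1). By causality, nothing changes on $[0,t_1]$. The velocity and $\int\|\tau_h\|$ are bounded independently of $\eta$. Hence (3) holds with a single constant $c_B$ for all $\eta\le1$, and the extension is a trajectory.

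We check that $W_d$ stays nonnegative. Let $m_->0$ be a lower bound for the eigenvalues of $M$. On the first interval,

$$\dot W_d=\frac{v^TMv_1}\eta+v^T\tau_a-v^TCv\ge\|v\|\Big(\frac{m_-\|v_1\|}\eta-O(1)\Big).$$

This is nonnegative for small $\eta$; it vanishes if $v_1=0$. On the same interval, $E+W_d$ changes by $\int v^T\tau_a=O(\eta)$.

On the second interval, $\int\|\tau_h\|\|v\|=-\int\tau_h^Tv=Q$. By (3),

$$\dot E+\dot W_d=v^T(\tau_a+\tau_h)\ge-\alpha\|\tau_h\|\|v\|-c_B\|v\|.$$

Since $E<\frac12(H-\alpha Q)$ there, we obtain

$$W_d\ge\tfrac12(H-\alpha Q)-O(\eta)>0$$

throughout that interval, for small $\eta$.

Handle passivity now gives $0\le W_h(t_2+\eta)=W_h(t_1)-Q$. Letting $Q\uparrow H/\alpha$ proves (13).

**(b) Lower bound.** We may assume $d_0>0$. Fix $0<h_0<\min\{h,d_0/\alpha\}$. By the definition of $\lambda$, we can choose $q_0$ and $a$ with

$$a^TM_n(q_0)a=1,\qquad D_na=\lambda_0M_n(q_0)a,$$

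where $\lambda_0$ is arbitrarily close to $\lambda$. Start at $q_0$, with the constant force $\tau_h=h_0M_n(q_0)a$ and Coulomb friction of level $d_0$.

On a neighborhood of $q_0$ we have $|\tau_h|_*\le h'$ for some $h'<d_0/\alpha$. While $q$ remains there, (13) gives

$$d_0\int_0^t|v|=W_d\le\alpha W_h\le\alpha h'\int_0^t|v|.$$

Thus $v=0$, and the robot never leaves $q_0$. Meanwhile $w=(h_0/\lambda_0)(1-e^{-\lambda_0t})a$, so $\mathcal E(h,d_0)\ge h_0/\lambda_0$. Taking limits in $h_0$ and $\lambda_0$ gives the lower bound in (14).

**Upper bound.** First let $\rho<\alpha$. Take $r$ equal to the right side of (14), and apply Theorem 2 with $d_1=0$. If $h\ge d_0/\alpha$, then (12) gives $R\le r+c\epsilon$. If $h<d_0/\alpha$, then $\varphi\le h/\lambda=r$, so $R\equiv r$. In both cases (11) gives $\mathcal E(h,d_0)\le r+2c\epsilon$.

If $\rho=\alpha$, build the controller from $(1+\eta)M_n$, $(1+\eta)C_n$ and $(1+\eta)D_n$. The inertia ratio is now below $\alpha$, and $\lambda$ is unchanged. The force norm decreases, so the bounds $h$ and $d_0$ remain valid. The velocity norm increases, and the nominal velocity becomes $w/(1+\eta)$. The error in the original norm, relative to $w$, is therefore at most $r+2c(\eta)\epsilon+\eta h/\lambda$. Let $\epsilon\to0$ and then $\eta\to0$.

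**(c)** Choose $q_0$ and $a$ with $a^TM_n(q_0)a=1$ and $\rho_0:=a^TM(q_0)a>\alpha$. Start at $q_0$ with $\tau_d=0$ and $\tau_h=h_0M_n(q_0)a$. Take $h_0>0$ so small that $|\tau_h|_*\le h$ at every configuration.

Suppose that $|v-w|\le\eta^2$ on $[0,\eta]$, where $\eta\le1$. The constants below do not depend on the controller. By (15), $|w(t)|\le ht$, so $v=O(\eta)$ and $q-q_0=O(\eta^2)$. Equation (2) then gives $\dot w=h_0a+O(\eta)$, and hence $v(t)=h_0ta+O(\eta^2)$. Consequently,

$$E(\eta)-\alpha W_h(\eta)=\tfrac12(\rho_0-\alpha)h_0^2\eta^2+O(\eta^3).$$

For a sufficiently small fixed $\eta$, this contradicts (13). Thus $\mathcal E_\kappa^*(h,0)\ge\eta^2$. ∎

### D. Linear controllers (Proof of Proposition 1)

The first part of the argument is of the classical two-port type; compare [16]. For every passive spring, mass or damper $Z_e$, handle passivity makes

$$Y=\frac{1+F}{M_1s+Z+Z_e}$$

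positive real. Take a damper $Z_e=b$ and let $b\to\infty$. Then $bY\to1+F$, so $1+F$ is positive real.

Springs and masses realize $Z_e(j\omega)=jX$ for every real $X$. Away from poles, $\operatorname{Re}Y(j\omega)$ has the sign of an affine function of $X$ with slope $\operatorname{Im}F(j\omega)$. This slope must vanish, so $F$ is real on the imaginary axis and $F(s)=F(-s)$.

Positive realness excludes poles of $F$ in the open right half-plane, and evenness excludes them on the left. A pole on the axis would be simple with positive residue, making $F(j\omega)$ nonreal nearby. Being proper, $F$ is therefore constant, and (3) gives $|F|\le\kappa$.

Let $Y_i=(1+F)/(M_is+Z)$. If both errors tended to zero, the Laplace transforms of the step responses would give $Y_i(1)\to1/(M_n+D_n)$ for $i=1,2$. This is impossible, because

$$\Big|\frac1{Y_1(1)}-\frac1{Y_2(1)}\Big|=\frac{|M_1-M_2|}{|1+F|}\ge\frac{|M_1-M_2|}{1+\kappa}.\qquad∎$$

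## VI. Conclusion

With a new controller and no additional sensor, the $\mathcal L_2$ theorem of [1] extends to the loop closed by any passive operator. For rigid robots and bounded forces, the cost is governed by the force gain $\kappa$. Among $\kappa$-admissible controllers, the inertia can be shaped arbitrarily well if and only if $\rho\le1+\kappa$. In that range, the optimal worst-case velocity error is (14).

Unlike (4), the controller feeds the measured force forward, and its velocity servo gain $(1+\kappa)M_n/\epsilon$ grows with $\kappa$. The error bounds concern velocity, not accumulated position drift. No experiments are reported. Sampling, delay, saturation and joint elasticity lie outside the model and will restrict the usable gains. The exact optimal error for $\rho>1+\kappa$ remains open.
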